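\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\newcommand{\R}{{\mathbb R}}
\newcommand{\calP}{{\mathcal P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\law}{\operatorname{law}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{\Large A coin-toss proof of mass splitting\\ in the time-discrete generalized Euler equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{small}
\noindent{\bf Abstract.} Friesecke recently found a solution of the time-discrete generalized Euler equations on an interval which splits mass at every time. We give a short proof of his theorem, by writing the paths as linear functions of a uniform random number and a fair coin. We also shorten the proof of his fully discrete example, and show that the problem on the interval has another solution which never splits mass.
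\end{small}

\section{Introduction}

In Arnold's picture \cite{Ar66}, an ideal incompressible fluid moves along a geodesic of volume-preserving maps. Shortest geodesics need not exist, and Brenier \cite{Bre89} restored existence by minimizing the action over probability measures on paths. In the resulting \emph{generalized Euler equations}, the fluid located at one point may continue along several paths. With finitely many timesteps the model is a multi-marginal optimal transport problem, and such \emph{mass splitting} means that an optimal plan is not of Monge form.

Friesecke \cite[Theorem 6.1]{Fri26} proved that splitting does occur in discrete time and continuous space. He exhibited an optimal plan which reverses the interval $[-1,1]$ in three steps, along trigonometric paths with two velocities per starting point. The purpose of this note is to give a simpler proof of that theorem.

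The idea is to stop labelling paths by their starting point. Take $Y$ uniform on $[-1,1]$, toss an independent fair coin $\eps=\pm1$, and put $X=(Y+\eps)/2$ and $Z=(Y-\eps)/2$. Friesecke's plan turns out to choose with equal probability between
$$
   (X,\,Y,\,Z,\,-X) \qquad\mbox{and}\qquad (X,\,-Z,\,-Y,\,-X).
$$
Its properties can be read off from this formula:
\begin{itemize}
\item it is incompressible because $X$, $Y$ and $Z$ are uniform;
\item it is optimal because $X+Z=Y$;
\item it splits mass at all times because it is the average of two different incompressible plans.
\end{itemize}
The second point uses a quadratic identity taken from \cite{Fri26}. The complete proof is in section \ref{sec:cts} and needs only the definitions in sections \ref{sec:euler} and \ref{sec:term}. Section \ref{sec:disc}, which is independent of it, treats the fully discrete example of \cite{Fri26}. The last section answers a question left open there.

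\section{The generalized Euler equations in discrete time} \label{sec:euler}

We need Brenier's time-discrete problem \cite{Bre93} only for the times $t_i=i$ $(i=0,\dots,N)$ and the endpoint map $g_*(x)=-x$. The fluid occupies $\Omega=[-1,1]$ or $\Omega=\{-1,0,1\}$, with uniform probability measure $\mu$. A path is a vector $\omega=(\omega_0,\dots,\omega_N)\in\Omega^{N+1}$, and a plan is a probability measure $\gamma$ on paths. The problem is
\begin{align}
 &\min_{\gamma\in\calP(\Omega^{N+1})}\int c\,d\gamma, \qquad c(\omega)=\sum_{i=1}^N(\omega_i-\omega_{i-1})^2, \label{P1}\\
 &\mbox{subject to }\ \pi_i{}_\sharp\gamma=\mu \ \ (i=0,\dots,N) \ \mbox{ and }\ \omega_N=-\omega_0\ \ \gamma\mbox{-a.e.}, \label{P2}
\end{align}
where $\pi_i{}_\sharp\gamma$ is the law of $\omega_i$ under $\gamma$. The marginal conditions express incompressibility. Plans satisfying \eqref{P2} are called \emph{admissible}.

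\section{Mass splitting and Monge plans}

\subsection{Terminology} \label{sec:term}

{\bf Definition} {\it An admissible plan $\gamma$ is \emph{of Monge form at time $t_i$} if there is a Borel map $F:\Omega\to\Omega^{N+1}$ such that $\omega=F(\omega_i)$ for $\gamma$-a.e.\ $\omega$. Otherwise it is \emph{mass-splitting at time $t_i$}. It is \emph{everywhere mass-splitting} if the latter holds for all $i$.}

\subsection{Previous results}

For two absolutely continuous marginals and the quadratic cost, Brenier's theorem \cite{Bre91} rules out splitting. For the generalized Euler equations in continuous time, splitting solutions were constructed by Brenier \cite{Bre89} and by Bernot, Figalli and Santambrogio \cite{BFS09}.

Gaffke and R\"uschendorf \cite{GR81} constructed uniform random variables with constant sum; see also \cite{RU02}. For three variables, these are minimizers for the cost
\begin{equation} \label{harm}
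   (x_1+x_2+x_3)^2,
\end{equation}
which is equivalent to the repulsive harmonic cost. Up to an affine rescaling, our triple $(X,-Y,Z)$ is their classical coupling.

Di Marino, Gerolin and Nenna \cite{DGN17} found both diffuse minimizers and fractal Monge minimizers for \eqref{harm} with uniform marginals. Gerolin, Kausamo and Rajala \cite{GKR19} found absolutely continuous marginals for which every minimizer splits mass. Their basic plan, like the law of $(X,Y,Z)$, lives on two parallel segments.

Friesecke \cite{Fri26} obtained Proposition \ref{prop:disc} and Theorem \ref{thm} below. His proof of the theorem, the only one we know of, has four steps. It passes to an equivalent problem with three marginals and a modified cost. It identifies the zeros of that cost with the solutions of a discrete Euler equation. It solves this recursion by diagonalization. Finally it cuts the plan into two halves and computes, separately for positive and negative starting points, four piecewise linear measure-preserving maps. We keep his modified cost, in the form of identity \eqref{square}, and our two random paths describe his two halves. The auxiliary problem, the recursion and the four maps are no longer needed.

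\section{Mass splitting on three sites} \label{sec:disc}

Let $\Omega=\{-1,0,1\}$ and $m=\frac1{3(N-1)}$. Consider the paths
$$
  R=(0,\dots,0),\qquad L=(0,1,\dots,1,0),\qquad D_j=(1,\dots,1,0,-1,\dots,-1),
$$
where $D_j$ has its zero at time $j\in\{1,\dots,N-1\}$.

\begin{proposition}[{\cite[Proposition 4.1]{Fri26}}] \label{prop:disc}
Let $N\ge3$.\\[1mm]
{\rm a)} If $N\ge4$, all minimizers of \eqref{P1}--\eqref{P2} are everywhere mass-splitting.\\[1mm]
{\rm b)} The plan with mass $(N-3)m$ on $R$ and mass $m$ on each of $\pm L,\pm D_1,\dots,\pm D_{N-1}$ is a minimizer.\\[1mm]
{\rm c)} There are no other minimizers exactly when $N$ is even.
\end{proposition}

The paths compete for the middle site. Putting a price on that site gives all three statements at once.
\vspace*{2mm}

{\bf Proof.} Add to $c$ a toll of $\frac2{N-1}$ for each time $i\in\{1,\dots,N-1\}$ at which $\omega_i=0$. This raises the cost of every admissible plan by $\frac23$, so the minimizers are unchanged.

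Among paths from $0$ to $0$, the path $R$ now costs $2$. Any other has $c\ge2$, and only $\pm L$ have $c=2$ and pay no toll. A path from $\pm1$ to $\mp1$ which visits $0$ costs at least $2+\frac2{N-1}$, with equality just for the paths $\pm D_j$. One which avoids $0$ costs at least $4$, which is more. Thus $R,\pm L,\pm D_j$ are precisely the cheapest paths between their endpoints. The law of the endpoints is prescribed, so the minimizers are the admissible plans carried by these paths, provided there are any.

Let $p,q,a_j,b_j$ be the masses of $L,-L,D_j,-D_j$. The marginals are constant in time if and only if inflow equals outflow at the sites $\pm1$ in each step, that is,
\begin{gather*}
  (a_1,b_1)=(p,q),\qquad (a_{N-1},b_{N-1})=(q,p),\\
  (a_{j+1},b_{j+1})=(b_j,a_j)\quad(1\le j\le N-2).
\end{gather*}
So $(a_j,b_j)$ alternates between $(p,q)$ and $(q,p)$. The condition at $j=N-1$ forces $p=q$ for even $N$ and is automatic for odd $N$. In both cases $\sum a_j=\sum b_j=(N-1)(p+q)/2$. Hence the initial marginal is uniform if and only if $p+q=2m$ and $R$ has mass $\frac13-2m=(N-3)m$. This proves b) and c). For $N\ge4$ the mass of $R$ lies strictly between $0$ and $\frac13$, so at every time $R$ shares the site $0$ with another path of positive mass. This proves a). \qed

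\section{Mass splitting on the interval} \label{sec:cts}

We come to the main theorem.

\begin{theorem}[{\cite[Theorem 6.1]{Fri26}}] \label{thm}
Let $\Omega=[-1,1]$ and $N=3$. Let $\gamma_0$ be the law of the path
$$
   \omega_{x,v}(n)=x\cos\tfrac{\pi n}3+v\sin\tfrac{\pi n}3\qquad(n=0,1,2,3),
$$
where $x$ is uniform on $[-1,1]$ and, given $x$, the velocity is $v=\pm(3|x|-2)/\sqrt3$ with probability $\frac12$ for each sign. Then $\gamma_0$ is a minimizer of \eqref{P1}--\eqref{P2}, and it is everywhere mass-splitting.
\end{theorem}

{\bf Proof.} \textit{Step 1: admissibility.} Let $Y$ be uniform on $[-1,1]$, let $\eps=\pm1$ be an independent fair sign, and set
$$
   X=\frac{Y+\eps}2,\qquad Z=\frac{Y-\eps}2 .
$$
Both are uniform on $[-1,1]$, since $\eps$ selects a half of the interval and $Y$ a uniform point in that half. As $\eps|X|=X$, we have
$$
   X=Y-Z,\qquad \eps\,(3|X|-2)=3X-2\eps=Y+Z .
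$$
So for $x=X$ the two velocities are given by $\sqrt3\,v=\pm(Y+Z)$, and the two paths $\omega_{x,v}=\bigl(x,\frac{\sqrt3v+x}2,\frac{\sqrt3v-x}2,-x\bigr)$ are
$$
   A=(X,Y,Z,-X),\qquad B=(X,-Z,-Y,-X).
$$
Thus $\gamma_0=\frac12\law(A)+\frac12\law(B)$. All entries of $A$ and $B$ are uniform, so $\gamma_0$ is admissible.
\vspace*{2mm}

\textit{Step 2: optimality.} If $\omega_3=-\omega_0$, expanding the squares gives
\begin{equation} \label{square}
   c(\omega)=\omega_0^2+\omega_1^2+\omega_2^2+(\omega_0-\omega_1+\omega_2)^2 .
\end{equation}
Since $\mu$ has second moment $\frac13$, every admissible plan $\gamma$ has cost
\begin{equation} \label{cost}
   \int c\,d\gamma=1+\int(\omega_0-\omega_1+\omega_2)^2\,d\gamma\ \ge\ 1 .
\end{equation}
On both $A$ and $B$ the bracket equals $X-Y+Z=0$. Hence $\gamma_0$ is a minimizer.
\vspace*{2mm}

\textit{Step 3: splitting.} Suppose that $\omega=F(\omega_i)$ holds $\gamma_0$-a.e.\ for some $i$. Then $A=F(A_i)$ and $B=F(B_i)$ almost surely, so $A$ and $B$ have the same law $F_\sharp\mu$. This is false: $A_0-A_2=\eps$ takes two values, while $B_0-B_2=(3Y+\eps)/2$ has a density. \qed

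\section{Does the mass have to split on the interval?}

After stating his theorem, Friesecke \cite[Section 6]{Fri26} raises the question whether each minimizer splits mass at one time at least. The answer is no. By \eqref{cost}, the minimizers are exactly the admissible plans under which $\omega_0$, $-\omega_1$ and $\omega_2$ sum to zero. So we may use the fractal minimizer for \eqref{harm} due to Di Marino, Gerolin and Nenna \cite[Theorem 4.6 of the arXiv version]{DGN17}, whose construction we recall in the proof.

\begin{proposition}
For $\Omega=[-1,1]$ and $N=3$, problem \eqref{P1}--\eqref{P2} has a minimizer which is of Monge form at all four times.
\end{proposition}

{\bf Proof.} Write $x=2\sum_{k\ge1}d_k3^{-k}$ with digits $d_k\in\{-1,0,1\}$, and discard the countably many $x$ having an eventually constant expansion. The digits are then unique, and under $\mu$ they are independent and uniform. Let $T$ apply the cycle $-1\mapsto0\mapsto1\mapsto-1$ to every digit. Then $T$ preserves $\mu$, $T^3$ is the identity, and $x+Tx+T^2x=0$. The law of
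$$
   \omega=(x,\,-Tx,\,T^2x,\,-x)
$$
under $\mu$ is therefore admissible, and it is optimal by \eqref{cost}. Each coordinate determines the path, because $x=\omega_0=T^2(-\omega_1)=T\omega_2=-\omega_3$. \qed

\end{document}
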